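# How Small Can the Subsets Be? The Query Complexity of Top-$m$ Data Values Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2025) accelerate the identification of the $m$ most valuable of $n$ data points by evaluating only subsets of at most $p$ points. They benchmark this idea on a coverage game with $M$ validation points. We ask how many utility evaluations the size restriction costs in that game, with no assumption that large subsets are negligible. For every fixed relative accuracy and every $m$, the optimal number $Q^*$ satisfies

$$\ln (nQ^*)=\Theta\Big(\ln n+r\ln\big(1+\tfrac{n}{rp}\big)\Big),\qquad r=\log_n M,$$

whenever $n\le M\le \exp(n^{1/10})$ and $p\ge\log_2(2M)$. The size of the *validation* set therefore governs how small the *training* subsets can be. Subsets of size $n/\ln n$ always suffice with polynomially many evaluations, and this size is optimal once $M\ge n^{\ln n}$. The lower bound holds for randomized adaptive algorithms that observe utilities exactly. It rests on a new inequality that limits cancellation among a small number of coverage queries.

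## 1 Introduction

The Shapley value (SV) of a data point averages its marginal contributions to subsets of all sizes (Ghorbani & Zou, 2019). The large subsets are the expensive ones to train on. Lin et al. (2025) observe that many applications need only the top-$m$ values, and they propose ranking points by their contributions to subsets of size at most $p$. They justify this under the assumption that expected contributions to larger subsets are small.

That assumption can fail in their own benchmark, where the utility of a subset is the fraction of validation points it covers. A point that alone covers some validation point contributes equally at every subset size, and it is just the kind of point we want to find. Ranking by small subsets can prefer a point worth about $n/p$ times less (Proposition 4.1). Yet small subsets may still determine the top-$m$ values, if enough of them are evaluated and the answers are combined differently. **How many evaluations of small subsets does it take to identify the top-$m$ data values?**

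Let $t=n/p$ be the factor by which subsets shrink, and let $r=\log_nM$. Up to a constant power and polynomial factors in $n$, the answer is $(1+t/r)^r$. The cost is thus exponential in $t$ until $t$ reaches $r$, and then grows like a polynomial of degree $\Theta(r)$. Our contributions are:

- Designing a *pinning* estimator, which computes a marginal contribution to a large subset from small subsets at a cost controlled by $\log_n M$ (Proposition 4.3).
- Combining it with polynomial extrapolation to estimate every data value to small relative error (Theorem 4.4).
- Proving a matching lower bound against adaptive algorithms with *exact* answers (Theorem 4.5).

## 2 Setting and Preliminaries

### 2.1 Data valuation and the coverage game

Let $N=\{1,\dots,n\}$ index the training points and let $U:2^N\to\mathbb R$ be a utility. Let $\Delta_i^l$ be the mean of $U(S\cup\{i\})-U(S)$ over uniform $S\subseteq N\setminus\{i\}$ of size $l-1$. The SV and the small-subset value of Lin et al. (2025) are

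$$\varphi_i=\frac1n\sum_{l=1}^n\Delta_i^l,\qquad \varphi_i(p)=\frac1p\sum_{l=1}^p\Delta_i^l .$$

In their *coverage game*, each of $M$ validation points $v$ has a set $C_v\subseteq N$ of training points whose features lie within a given radius of it. Then

$$U(S)=\frac1M\big|\{v:C_v\cap S\ne\emptyset\}\big|,\qquad \varphi_i=\frac1M\sum_{v:\,i\in C_v}\frac1{|C_v|}.\tag{1}$$

Every family of sets $C_v$ can occur: take training features $2e_i\in\mathbb R^n$, validation features $\mathbf 1_{C_v}$, and radius 1 in the sup norm. These training features do not depend on the family, so revealing them does not affect our lower bound.

For disjoint $J,O\subseteq N$, inclusion–exclusion gives

$$\mathrm{cnt}(J,O):=\big|\{v:J\subseteq C_v,\ O\cap C_v=\emptyset\}\big|=M\sum_{I\subseteq J}(-1)^{|I|}\big(1-U(O\cup I)\big).\tag{2}$$

This count costs $2^{|J|}$ evaluations of subsets of size at most $|J|+|O|$.

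### 2.2 Settings

An algorithm knows $n$, $m$ and $M$. A *query* returns $U(S)$ exactly for a set with $|S|\le p$. Queries may be randomized and adaptive. Let $\varphi_{(m)}$ denote the $m$-th largest SV.

**Definition 2.1.** A set $\hat S$ of size $m$ is *$\rho$-accurate* if $\varphi_i\ge\rho\,\varphi_{(m)}$ for all $i\in\hat S$. Let $Q^*$ be the least worst-case number of queries with which an algorithm returns such a set, with probability at least $2/3$, on every coverage game with $M$ validation points.

This is the criterion of Lin et al. (2025) with tolerance $(1-\rho)\varphi_{(m)}$. We use a relative tolerance because the values average at most $1/n$.

**Assumption 2.2.** The accuracy $\rho\in(0,1)$ is fixed, $n$ is sufficiently large in terms of $\rho$, and

$$1\le m<n,\qquad n\le M\le\exp(n^{1/10}),\qquad \log_2(2M)\le p\le n .$$

We write

$$t=n/p,\qquad r=\log_nM,\qquad G=(1+t/r)^r .$$

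Implicit constants depend only on $\rho$. All $o(1)$ terms vanish as $n\to\infty$, uniformly in the other parameters.

## 3 Related Works

**Data values from small subsets.** Ghorbani & Zou (2019), Watson et al. (2023) and Lin et al. (2025) discard large subsets when their contributions are observed, proved or assumed to be small. Covert et al. (2024) extrapolate contributions with a fitted scaling law. For coverage games, Balkanski et al. (2017) prove hardness from passively sampled coalitions, and Wu et al. (2026) derive sharp intervals for the SV from solo, removal and half-team gains. None of these works determines the trade-off between subset size and number of queries.

**Approximate inclusion–exclusion.** Linial & Nisan (1990) show that subfamilies of size about $\sqrt n$ are necessary and sufficient to approximate a union when all of them are evaluated. The trade-off between degree and coefficient size for approximating OR (Servedio et al., 2012; Huang & Viola, 2019) suggests a cost of $e^{\Theta(n/p)}$. Extrapolation by a logarithmic factor also appears in the unseen species problem (Orlitsky et al., 2016). Proposition 4.2 adapts these ideas to the SV. However, large coefficients are no obstacle to an algorithm with exact answers, and $e^{\Theta(n/p)}$ is the wrong answer here when $t\gg r$.

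**Exact adaptive queries.** A coverage function can be recovered from $O(nM)$ queries of unrestricted size (Chakrabarty & Huang, 2015). The closest work to ours is Gao & Gao (2026). They show that estimating a union to constant error from exact *intersection* counts has logarithmic query complexity $\Theta(\ln n+\min\{\ln M,\sqrt n\})$. Simulating one of our queries by inclusion–exclusion takes up to $2^p$ intersection counts, so their lower bound gives nothing for $p\ge\log_2M$.

We borrow their framework: sample from moment-matched mixtures, compare with a reference oracle, and absorb the difference by shifting random multiplicities. Their argument uses the fact that large intersections are typically empty, which has no counterpart for large unions. Lemmas 4.6, A.3 and A.4 replace that step.

## 4 Top-$m$ Data Values Identification from Small Subsets

Sec. 4.1 shows that truncation is insufficient. Sec. 4.2 gives our algorithm, and Sec. 4.3 gives the matching lower bound.

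### 4.1 Limits of truncation

**Proposition 4.1.** Let $m=1$, $n\ge4$ and $p<n$.

(a) There is a coverage game in which ranking by any nonzero nonnegative combination of $\Delta_i^1,\dots,\Delta_i^p$, such as $\varphi_i(p)$, is not $\rho$-accurate for $\rho\ge4p/n$.

(b) For general monotone submodular utilities, no number of queries achieves accuracy $\rho>p/(n-1)$ with probability $2/3$.

The proof is in Appendix A.1. To reach $p=o(n)$, we must therefore go beyond nonnegative weights and use more structure than diminishing returns.

### 4.2 Extrapolation and pinning

The algorithm shrinks subsets in two stages. The first uses signed weights.

**Proposition 4.2** (Extrapolation). For integers $d\ge1$ and $1\le u\le n$, there are weights $w_l$ with $|w_l|\le9^d$, and $w_l=0$ for $l>du$, such that in every coverage game

$$\Big(1-\frac n{d^2u}\Big)\varphi_i\ \le\ \psi_i:=\frac1n\sum_{l}w_l\Delta_i^l\ \le\ \varphi_i .$$

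At fixed accuracy, this shrinks subsets by a factor of order $d$ at cost $e^{O(d)}$. The second stage shrinks them by a further factor of order $b$ at cost $b^{O(r)}$.

To see how, note that $M(U(S\cup\{i\})-U(S))=\mathrm{cnt}(\{i\},S)$. Consider more generally $\mathrm{cnt}(J,O\cup L)$, where $L$ is too large to query. For any $H\subseteq L$, classify the validation points by the smallest element of $L\setminus H$ that covers them:

$$\mathrm{cnt}(J,O\cup L)=\mathrm{cnt}(J,O\cup H)-\sum_{j\in L\setminus H}\mathrm{cnt}(J\cup\{j\},\,O\cup H\cup L_j),\tag{3}$$

where $L_j=\{j'\in L\setminus H:j'<j\}$. Each term of the sum *pins* one more training point $j$.

We put into $H$ the few points that cover many of the remaining validation points. Each pin then cuts their number by a factor $n^{1/4}$, so the recursion has depth at most $4r$. Algorithm 1 samples the recursion tree, in the spirit of Knuth (1975).

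---

**Algorithm 1** Pinning estimator for $U(S\cup\{i\})-U(S)$

**input** Point $i$; set $S\subseteq N\setminus\{i\}$; shrinking parameter $b$; tolerance $\eta$.

1. Set $M_i=\mathrm{cnt}(\{i\},\emptyset)$. If $M_i=0$, return 0.
2. Set $k=\lfloor4r\rfloor$, $\tau=\eta^2M_i/(100b^k)$ and $\pi(J,O)=\min\{1,\mathrm{cnt}(J,O)/\tau\}$.
3. Form $T$ by keeping each point of $S$ independently with probability $1/b$.
4. Return $\mathrm{Est}(\{i\},T,S\setminus T)/M$.

**procedure** $\mathrm{Est}(J,O,L)$

5. Set $H=\{j\in L:\mathrm{cnt}(J\cup\{j\},O)>n^{-1/4}\mathrm{cnt}(J,O)\}$ and $X=\mathrm{cnt}(J,O\cup H)$.
6. For each $j\in L\setminus H$, let $\gamma_j=\pi(J\cup\{j\},O\cup H)/\pi(J,O)$. Independently with probability $\gamma_j$, subtract $\mathrm{Est}(J\cup\{j\},O\cup H,L_j)/\gamma_j$ from $X$.
7. Return $X$.

Abort and return 0 if a query would exceed size $p$, or after $10^4b^{2k}/\eta^2$ calls to Est.

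---

**Proposition 4.3** (Pinning). Under Assumption 2.2, let $p\ge n^{3/4}$, $4\le b\le4n^{1/4}$, $|S|\le bp/4$ and $0<\eta<1$. Algorithm 1 makes $O(nb^{10r}/\eta^2)$ queries. With probability at least $2/3$, its error is at most $\eta\,U(\{i\})$.

Extrapolating up to a factor $\min\{r,t\}$ and pinning for the rest gives the upper bound.

**Theorem 4.4** (Upper bound). Under Assumption 2.2, $Q^*\le(nG)^{O(1)}$.

The proofs are in Appendices A.2–A.4. The algorithm estimates all $n$ values to relative error at most $1-\rho$, so it serves every $m$ at once.

### 4.3 A matching lower bound

**Theorem 4.5** (Lower bound). Under Assumption 2.2, $Q^*\ge G^{c}/n^2$ for a constant $c=c(\rho)>0$.

The difficulty is that exact answers can be combined with arbitrary coefficients, or reduced modulo an integer, to cancel whatever noise we plant in the game. The next lemma controls both possibilities.

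Let $\|x\|$ be the distance from $x$ to the nearest integer. Let $\mu_q$ be the law of a random subset that contains each element independently with probability $q$.

**Lemma 4.6** (Limited cancellation). Let $F$ be a finite list of subsets of a finite set $B$, with real coefficients $\theta_S$. Define

$$g(A)=\sum_{S\in F}\theta_S\mathbf 1[A\cap S=\emptyset]=\sum_{J\subseteq A}\hat g(J),\qquad \hat g(J)=(-1)^{|J|}\sum_{S\in F:\,S\supseteq J}\theta_S .$$

For $0<q<1$ and $\lambda=(1+2q)/(1-q)$,

$$\sum_{J\subseteq B}q^{|J|}\|\hat g(J)\|\ \le\ \Big(\sum_{S\in F}\lambda^{|S|}\Big)\,\mathbb E_{A\sim\mu_q}\|g(A)\| .$$

The left side equals $\mathbb E\sum_{J\subseteq A}\|\hat g(J)\|$. The lemma thus reverses the triangle inequality for a sum of exponentially many terms. For sets of size at most $p$ and $q\le1/2$, it loses only a factor $|F|e^{6qp}$. The proofs are in Appendices A.5 and A.6.

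Theorems 4.4 and 4.5 together give the formula in the abstract. Since $r\ln(1+t/r)$ increases with $r$ and is at most $t$, substitution gives three regimes.

**Corollary 4.7.** Under Assumption 2.2:

(a) If $p=\Omega(n/\ln n)$, then $Q^*$ is polynomial in $n$. If $M\ge n^{\ln n}$, the converse holds.

(b) If $p=\Theta(n/\ln^kn)$ for a fixed $k>1$, then $Q^*$ is polynomial in $n$ if and only if $\ln M=O(\ln^2n/\ln\ln n)$.

(c) If $p=n^{1-\alpha}\le n/2$ and $r\le n^{\alpha/2}$, then $Q^*=M^{\Theta(\alpha)}$ up to polynomial factors in $n$.

## 5 Conclusion and Limitation

We determined the cost of restricting top-$m$ identification to small subsets in the coverage game. The result fixes $\ln(nQ^*)$ up to a constant factor. The constants and the threshold on $n$ are large, and we make no empirical claim. Pinning uses exact counts, so it does not directly apply to noisy training. By Proposition 4.1(b), any extension to other utilities needs structure beyond diminishing returns.

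## A Proofs for the Theoretical Results

### A.1 Proof for Proposition 4.1

(a) Let point 1 alone cover one validation point. Let $j=\lfloor n/(2p)\rfloor+1$ other points all cover the same two further validation points, and let nothing else be covered. Then $M\Delta_1^l=M\varphi_1=1$. For each of the $j$ points $i$ and each $l\le p$, a union bound gives

$$M\Delta_i^l\ge2\Big(1-\frac{(l-1)(j-1)}{n-1}\Big)>1 .$$

So one of these points is selected, although $M\varphi_i=2/j<4p/n$.

(b) For $a\in N$, let $U_a(S)=(\mathbf 1[a\in S]+\min\{|S\setminus\{a\}|,p\})/n$. Each $U_a$ is monotone submodular and equals $|S|/n$ on every allowed query. The SV of $a$ is $1/n$, and every other SV is $p/(n(n-1))$. The algorithm must therefore guess $a$ without information. ∎

### A.2 Proof for Proposition 4.2

Define $P$ by the Fejér-type formula

$$P(\cos^2\alpha)=\frac{\cos^2\alpha}{d^2}\Big(\frac{\sin d\alpha}{\sin\alpha}\Big)^2 .$$

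The ratio $\sin d\alpha/\sin\alpha$ is the Chebyshev polynomial of the second kind of degree $d-1$ in $\cos\alpha$. It is even or odd, and by its three-term recurrence its absolute coefficients sum to at most $3^{d-1}$. Hence $P(y)=\sum_{s=0}^da_sy^s$ is a polynomial with

$$\sum_s|a_s|\le9^d,\qquad P(1)=1,\qquad 0\le P(y)\le\frac1{d^2(1-y)}\quad(0\le y<1).$$

Let $T_s$ be the union of $s$ independent uniform $u$-subsets of $N$. Put $w_l=\sum_sa_s\Pr[|T_s|\ge l]$. Then $|w_l|\le9^d$, and $w_l=0$ for $l>du$.

Consider one validation point with $i\in C_v$ and $|C_v|=j$. Its contribution to $\frac Mn\sum_{l\le k}\Delta_i^l$ is the probability that, in a random ordering of $N$, point $i$ comes first within $C_v$ and lies in the first $k$ positions. By symmetry, this is $1/j$ times the probability that a uniform $k$-set meets $C_v$.

Given its size, $T_s$ is uniform. It misses $C_v$ with probability $y_j^s$, where $y_j=\binom{n-j}u/\binom nu\le1-u/n$. The contribution to $M\psi_i$ is therefore

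$$\sum_sa_s\frac{1-y_j^s}j=\frac{1-P(y_j)}j .$$

Since $0\le P(y_j)\le n/(d^2u)$, summing over $v$ and comparing with (1) proves the claim. ∎

### A.3 Proof for Proposition 4.3

**The random set $T$.** Let $\mathcal A$ be the multiset of sets $C_v\cap S$ over those $v$ with $i\in C_v$ and $C_v\cap T=\emptyset$. Put $Z=\sum_{A\in\mathcal A}\sum_{j\le k}\binom{|A|}j$. For every integer $a\ge0$,

$$(1-1/b)^a\sum_{j\le k}\binom aj\le b^k\sum_j\binom ajb^{-j}(1-1/b)^{a-j}=b^k ,$$

so $\mathbb EZ\le b^kM_i$. With probability at least $0.9-o(1)$, all of the following hold:

- $Z\le10b^kM_i$, by Markov's inequality.
- $|T|\le p/2$, by a Chernoff bound.
- $|A|\le2b\ln M$ for all $A\in\mathcal A$, since a larger set misses $T$ with probability at most $M^{-2}$.

Fix such a $T$, and ignore the abort rule for now.

**The tree.** Consider the full recursion tree of (3), with $H$ chosen as in line 5. A node $x=(J,O,L)$ has *mass* $m_x=\mathrm{cnt}(J,O)$ and *target* $z_x=\mathrm{cnt}(J,O\cup L)\le m_x$. Discard nodes of mass zero, which are never visited.

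A child has at most $n^{-1/4}$ times the mass of its parent. Masses are integers between 1 and $M=n^r$, so the depth is at most $k$. Pins are added in decreasing order, so $J$ determines the node. Since $i\in J$ and $T\subseteq O$ throughout, it follows that $\sum_xm_x\le Z$.

At each node, $\sum_{j\in L}\mathrm{cnt}(J\cup\{j\},O)\le2bm_x\ln M$. Thus $|H|\le2n^{1/4}b\ln M\le8n^{3/5}$. Every query has size at most

$$k+2+p/2+8(k+1)n^{3/5}\le p ,$$

because $k\le4n^{1/10}$ and $p\ge n^{3/4}$.

**Mean and variance.** Write $\pi_x=\min\{1,m_x/\tau\}$. It equals 1 at the root, and node $x$ is visited with probability $\pi_x$. Let $X_x$ be the value returned by a call at $x$. By (3) and induction, $\mathbb EX_x=z_x$. Independence of the calls at the children $y$ of $x$ gives

$$\frac{\operatorname{Var}X_x}{\pi_x}=\sum_{y}\Big[\frac{\operatorname{Var}X_y}{\pi_y}+\Big(\frac1{\pi_y}-\frac1{\pi_x}\Big)z_y^2\Big].$$

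The last term vanishes if $\pi_y=1$. Otherwise it is at most $m_y^2/\pi_y=\tau m_y$. So the variance at the root is at most $\tau Z\le\eta^2M_i^2/10$. By Chebyshev's inequality, the error exceeds $\eta M_i$ with probability at most $0.1$.

**Cost.** The expected number of calls is at most $Z/\tau\le10^3b^{2k}/\eta^2$, so the algorithm aborts with probability at most $0.1$. The total failure probability is at most $0.3+o(1)\le1/3$.

By (2), each call makes $O(n2^k)$ queries. Finally, $(2b^2)^k\le b^{10r}$ since $b\ge4$. ∎

### A.4 Proof for Theorem 4.4

For very small $p$ we use exact recovery. The argument is the partial identification method of Wigderson & Yehudayoff (2016).

**Lemma A.1.** The multiset $\{C_v\}$ can be recovered with $4nM^2$ queries of size at most $\log_2(2M)$.

*Proof.* Suppose the multiset of traces $C_v\cap\{1,\dots,j-1\}$ is known. There are at most $2M$ candidates for the traces on $\{1,\dots,j\}$.

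Repeatedly pick a coordinate on which the current candidates disagree, and keep the smaller side. This singles out a candidate $A$ by its trace on a set $I$ of at most $\log_2(2M)$ coordinates. Compute $\mathrm{cnt}(A\cap I,I\setminus A)$ with at most $2M$ queries. Subtract the known multiplicities of previously removed candidates that agree with $A$ on $I$. The result is the multiplicity of $A$.

Remove $A$ and repeat with the remaining candidates. Each $j$ costs at most $4M^2$ queries. ∎

*Proof of Theorem 4.4.* If $t>n^{1/4}$, then $G\ge(n^{1/4-1/10})^r=M^{3/20}$, and Lemma A.1 suffices. So assume $p\ge n^{3/4}$. Put

$$\epsilon=\frac{1-\rho}3,\quad s=\min\{r,t\},\quad d=\Big\lceil\frac{2s}\epsilon\Big\rceil,\quad u=\Big\lceil\frac n{\epsilon d^2}\Big\rceil,\quad\eta=\frac\epsilon{2n9^d}.$$

Proposition 4.2 gives $(1-\epsilon)\varphi_i\le\psi_i\le\varphi_i$. It uses only sizes $l\le du\le n/(2s)+d\le n/s$.

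For each $i$ and each such $l$, sample $O(\eta^{-2}\ln n)$ marginal contributions. They lie in $[0,U(\{i\})]$. By Hoeffding's inequality, with probability $1-o(1)$ every sample mean is within $\eta U(\{i\})$ of $\Delta_i^l$.

If $t\le r$, then $n/s=p$, and we query these marginal contributions directly. If $t>r$, we evaluate each as the median of $O(\ln(n/\eta))$ runs of Algorithm 1 with $b=4t/r$. Here $bp/4=n/r$, so Proposition 4.3 applies. With probability $1-o(1)$, all these evaluations have error at most $\eta U(\{i\})$.

By (1), $U(\{i\})\le n\varphi_i$. So the resulting estimate $\hat\psi_i$ is within $2\cdot9^d\eta U(\{i\})\le\epsilon\varphi_i$ of $\psi_i$, and

$$(1-2\epsilon)\varphi_i\le\hat\psi_i\le(1+\epsilon)\varphi_i .$$

Return the $m$ points with the largest estimates. Each has estimate at least $(1-2\epsilon)\varphi_{(m)}$, and hence value at least $(1-3\epsilon)\varphi_{(m)}=\rho\varphi_{(m)}$.

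The cost is $n^{O(1)}e^{O(s)}$, multiplied by $(4t/r)^{10r}$ when $t>r$. The theorem follows from $2^s\le G$ and $(4t/r)^r\le G^2$. ∎

### A.5 Proof for Lemma 4.6

Write $\mathcal N(g)=\sum_Jq^{|J|}\|\hat g(J)\|$ and $\mathcal E(g)=\mathbb E\|g(A)\|$. Both are subadditive and unchanged by negating $g$. We induct on $|B|$. The claim is immediate if $B$ or $F$ is empty.

Fix $e\in B$. Split $F$ into the list $F_0$ of sets that avoid $e$ and the list $F_1$ of the other sets with $e$ deleted. Let $g_0,g_1$ be the corresponding functions on subsets of $B\setminus\{e\}$, and let $h=g_0+g_1$. Then $g=h$ when $e\notin A$, and $g=g_0=h-g_1$ when $e\in A$. Hence

$$\mathcal N(g)=\mathcal N(h)+q\,\mathcal N(g_1),\qquad\mathcal E(g)=(1-q)\mathcal E(h)+q\,\mathcal E(g_0).$$

Put $Z_j=\sum_{S\in F_j}\lambda^{|S|}$, so that $Z:=\sum_{S\in F}\lambda^{|S|}=Z_0+\lambda Z_1$. Let $\sigma=qZ_0/(Z_0+Z_1)\in[0,q]$.

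Apply $\mathcal N(h)\le\mathcal N(g_0)+\mathcal N(g_1)$ to a fraction $\sigma$ of $\mathcal N(h)$. Then use the induction hypothesis and $\mathcal E(g_1)\le\mathcal E(h)+\mathcal E(g_0)$:

$$\begin{aligned}\mathcal N(g)&\le(1-\sigma)\mathcal N(h)+\sigma\mathcal N(g_0)+(\sigma+q)\mathcal N(g_1)\\&\le(1-\sigma)(Z_0+Z_1)\mathcal E(h)+\sigma Z_0\mathcal E(g_0)+(\sigma+q)Z_1\big(\mathcal E(h)+\mathcal E(g_0)\big).\end{aligned}$$

The coefficient of $\mathcal E(g_0)$ is $q(Z_0+Z_1)\le qZ$. The coefficient of $\mathcal E(h)$ is

$$(1-q)Z_0+(1+\sigma+q)Z_1\le(1-q)Z_0+(1+2q)Z_1=(1-q)Z .$$

Thus $\mathcal N(g)\le Z\,\mathcal E(g)$. ∎

### A.6 Proof for Theorem 4.5

We build two candidate points with very different values and hide which is which. After fixing parameters, we prove four lemmas.

**Parameters.** Let

$$K=\max\{e^{100},16/\rho^2\},\quad r'=\min\{r,t/K\},\quad D=\lfloor r'/5\rfloor,\quad X=(t/r')^{D/50},\quad Q=\lfloor X\rfloor .$$

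We have $K\le t/r'\le n$. Also $r'\ln(t/r')\ge(\ln G)/K$. To check this, use $\ln(t/r)\ge\frac12\ln(1+t/r)$ if $r'=r$, and $\ln G\le t$ otherwise. Hence $X\ge G^c/n$ with $c=1/(250K)$.

At least one query is necessary, since any $m$ points could be the only ones of positive value. This proves the theorem if $Q<n$. So assume $Q\ge n$, which forces $D\ge50$. It suffices to show $Q^*\ge Q$. Put

$$q=\frac D{6p},\qquad\beta=\frac{3D^2}{\rho n},\qquad R=Q^{30}n^{2D},\qquad M_0=Q^{50}n^{2D}.$$

Note that $D\le r\le p$, that $\beta/q=18D/(\rho t)\le(r'/t)^{1/2}$, and that $Q^{50}\le n^D$. Therefore

$$\frac1n\le q\le\frac16,\qquad e^D\le Q,\qquad(\beta/q)^D\le Q^{-25},\qquad2nM_0\le n^{5D}\le M\le2^n.\tag{4}$$

Let $B=N\setminus\{1,2\}$. The first lemma is the classical moment matching at Chebyshev nodes.

**Lemma A.2.** There are permutation-invariant laws $\nu_+,\nu_-$ on subsets $A\subseteq B$ such that:

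(i) $\Pr[J\subseteq A]$ is at most $\beta^{|J|}$ under both laws, and is the same under both when $|J|<D$.

(ii) $\mathbb E_{\nu_+}\frac1{1+|A|}\ge\frac1D$ and $\mathbb E_{\nu_-}\frac1{1+|A|}\le\frac\rho{2D}$.

*Proof.* Draw $k$ uniformly from $\{0,\dots,D-1\}$. Let $\alpha=\pi k/D$ for $\nu_+$ and $\alpha=\pi(k+\frac12)/D$ for $\nu_-$. Put $z=\beta\sin^2\alpha$ and draw $A\sim\mu_z$.

Then $\Pr[J\subseteq A]=\mathbb Ez^{|J|}$. For $j<D$, the function $z^j$ is a trigonometric polynomial of degree $j$ in $2\alpha$, so both averages equal its constant term. This proves (i).

Under $\nu_+$, we have $z=0$ with probability $1/D$, and then $A=\emptyset$. For $\nu_-$, use $\mathbb E_{\mu_z}\frac1{1+|A|}\le\frac1{(n-1)z}$ and the identity $\sum_{k=0}^{D-1}\csc^2(\pi(k+\frac12)/D)=D^2$. The expectation is at most $D/((n-1)\beta)\le\rho/(2D)$. ∎

We next fix how much noise each set $A$ will carry. The scales are heavy-tailed, following the use of inverse exponentials in $\ell_1$ embeddings (Woodruff & Zhang, 2013).

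**Lemma A.3.** There are integers $0\le W_A\le R$, for $A\subseteq B$, with $\sum_AW_A\le2nR$ and the following property. Let $g$ be as in Lemma 4.6 with $|F|=Q$. If $\|jg(A)\|\le1/4$ for all $A$ and all integers $0\le j\le W_A$, then $\mathbb E_{\mu_q}\|g\|\le5nQ/R$.

*Proof.* Let $E_A$ be independent standard exponentials, and set $W_A=\min\{R,\lfloor R\mu_q(A)/E_A\rfloor\}$. For integers $1\le w\le R$,

$$\Pr[W_A<w]=e^{-R\mu_q(A)/w}.$$

Hence $\mathbb E\sum_AW_A\le R(1+\ln R)\le nR$. The bound on the sum thus holds with probability at least $1/2$.

Fix a real function $g'$ on the subsets of $B$. If $x=\|g'(A)\|\ge1/R$, then $w=\lceil1/(2x)\rceil\le1/x\le R$. So $\Pr[W_Ax<1/2]\le e^{-R\mu_q(A)x}$. By independence,

$$\Pr\big[W_A\|g'(A)\|<1/2\text{ for all }A\big]\le\exp\big(1-R\,\mathbb E_{\mu_q}\|g'\|\big).\tag{5}$$

Now let $g'$ range over the functions of Lemma 4.6 with $|F|=Q$ and coefficients in $\frac1{4QR}\mathbb Z$ modulo 1. There are at most $(2^n\cdot4QR)^Q\le e^{3nQ}$ of them. Except with probability $e^{1-nQ}$, the event in (5) fails for all of them with $R\,\mathbb E\|g'\|\ge4nQ$. Fix scales with this property and with $\sum_AW_A\le2nR$.

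Suppose $g$ satisfies the hypothesis. Induction on $j$ gives $\|jg(A)\|=j\|g(A)\|$ for $j\le W_A$, so $W_A\|g(A)\|\le1/4$. Rounding the coefficients to the grid gives $g'$ with $\|g-g'\|\le1/(8R)$ pointwise. Then $W_A\|g'(A)\|\le3/8$ for all $A$. Hence $\mathbb E\|g'\|<4nQ/R$, and the claim follows. ∎

The third lemma turns information modulo 1 into a short integer representation. It combines two standard tools, dissociated sets and a Bogolyubov-type Fourier argument (see Tao & Vu, 2006).

**Lemma A.4.** Let $V\subseteq\{0,\dots,R\}^Q$, and let $y$ be a random vector in $\mathbb Z^Q$. Suppose $\mathbb E\|\theta\cdot y\|\le\epsilon$ for every $\theta$ in

$$\Theta=\{\theta\in\mathbb R^Q:\|\theta\cdot v\|\le1/4\text{ for all }v\in V\}.$$

Then, with probability at least $1-2\pi\epsilon-o(1)$, the vector $y$ is a sum of at most $Q^{15}$ vectors from $V\cup(-V)$, with repetitions allowed.

*Proof.* Let $s=Q^3$. Take a maximal $V'\subseteq V$ whose subset sums are distinct. Since $2^s>(sR+1)^Q$, we have $|V'|<s$. By maximality, each $v\in V$ is a combination of $V'$ with coefficients in $\{0,\pm1\}$.

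Let $Y=\sum_{u\in V'}Y_uu$, where the $Y_u$ are independent copies of $\mathrm{Bin}(2s^4,\frac12)-s^4$. Every point in the support of $Y$ is a sum of at most $s^5=Q^{15}$ vectors from $V\cup(-V)$. By Fourier inversion,

$$f(z):=\Pr[Y=z]=\int_{[0,1]^Q}\Psi(\theta)\cos(2\pi\,\theta\cdot z)\,d\theta,\qquad\Psi(\theta)=\prod_{u\in V'}\cos^{2s^4}(\pi\,\theta\cdot u)\ge0 .$$

Each $Y_u$ has its mode at 0, so $f(0)\ge(2s^4+1)^{-s}$.

If $\theta\notin\Theta$, then some $u\in V'$ has $\|\theta\cdot u\|>1/(4s)$. Since $\cos^2x\le e^{-x^2}$ for $|x|\le\pi/2$, this gives $\Psi(\theta)\le e^{-s^2/2}$. Using $1-\cos2\pi x\le2\pi\|x\|$ on $\Theta$, we get

$$f(0)\Pr[f(y)=0]\le\mathbb E[f(0)-f(y)]=\int\Psi(\theta)\,\mathbb E[1-\cos(2\pi\,\theta\cdot y)]\,d\theta\le2\pi\epsilon f(0)+2e^{-s^2/2}.$$

Dividing by $f(0)$ proves the lemma. ∎

**The random multisets.** Let $\Gamma=Q^{16}$. If $W_A=0$, put $\xi_A=0$. Otherwise put $\xi_A=n\Gamma W_A+\zeta_A$, where the $\zeta_A$ are independent integers with

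$$\Pr[\zeta_A=z]\propto e^{-|z|/(\Gamma W_A)} .$$

Each $|\zeta_A|$ exceeds $n\Gamma W_A$ with probability at most $e^{-n}$. So, with probability $1-o(1)$,

$$\xi_A\ge0\text{ for all }A,\qquad\sum_A\xi_A\le4n^2\Gamma R\le M_0/n.\tag{6}$$

A multiset of *type* $\pm$ consists of $M_0$ independent samples from $\nu_\pm$, together with $\xi_A$ copies of each $A$. Its oracle $h(S)$ counts the members that are disjoint from $S\subseteq B$. If some $\xi_A$ is negative, we count with signs.

**Lemma A.5.** For any algorithm making $Q$ adaptive queries to $h$ on sets of size at most $p$, the acceptance probabilities under the two types differ by $o(1)$.

*Proof.* We may take the algorithm to be deterministic. Let $N_J$ be the number of samples containing $J$. Set $\bar N_J=\lfloor M_0\Pr[J\subseteq A]\rfloor$ for $|J|<D$, and $\bar N_J=0$ otherwise. By inclusion–exclusion,

$$h(S)=\sum_{J\subseteq S}(-1)^{|J|}N_J+\sum_A\xi_A\mathbf 1[A\cap S=\emptyset].$$

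Define the reference oracle $\bar h$ by replacing $N_J$ with $\bar N_J$. By Lemma A.2(i), it depends on neither the type nor the samples.

*A fixed list of queries.* Fix a list $F$ of $Q$ allowed sets. Let $y_F=(h(S)-\bar h(S))_{S\in F}$, which depends only on the samples. Put

$$x_A=(\mathbf 1[A\cap S=\emptyset])_{S\in F},\qquad V=\{jx_A:A\subseteq B,\ 0\le j\le W_A\}.$$

Take $\theta\in\Theta$ and let $g(A)=\theta\cdot x_A$. By (4), $\lambda^p\le e^{6qp}=e^D\le Q$. Lemmas 4.6 and A.3 then give

$$\sum_Jq^{|J|}\|\hat g(J)\|\le Q^2\cdot\frac{5nQ}R.\tag{7}$$

For $|J|<D$, the binomial variance gives $\mathbb E|N_J-\bar N_J|\le\sqrt{M_0}\le\sqrt{M_0}\,n^Dq^{|J|}$. For $|J|\ge D$, Lemma A.2(i) and (4) give $\mathbb EN_J\le M_0\beta^{|J|}\le M_0Q^{-25}q^{|J|}$. Both bounds equal $RQ^{-5}q^{|J|}$.

Now $\theta\cdot y_F=\sum_J\hat g(J)(N_J-\bar N_J)$, and the differences $N_J-\bar N_J$ are integers. So, by (7),

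$$\mathbb E\|\theta\cdot y_F\|\le\sum_J\|\hat g(J)\|\,\mathbb E|N_J-\bar N_J|\le\frac{5n}{Q^2}=o(1).$$

Call $F$ *good* for the samples if there are integers $\kappa_A$, vanishing where $W_A=0$, such that

$$y_F=\sum_A\kappa_Ax_A,\qquad\sum_{A:\,W_A>0}\frac{|\kappa_A|}{W_A}\le Q^{15}.$$

By Lemma A.4, each fixed $F$ is good with probability $1-o(1)$, uniformly in $F$.

*Adaptivity.* Fix the samples and a good $F$. On $F$, the oracle $h$ with noise $\xi-\kappa$ gives the same answers as $\bar h$ with noise $\xi$. The translation by $\kappa$ changes the probability of any noise vector by a factor of at most $e^{Q^{15}/\Gamma}=e^{1/Q}$. Therefore

$$\Pr_\xi[\text{the run on }h\text{ queries }F\text{ and accepts}]\ge e^{-1/Q}\Pr_\xi[\text{the run on }\bar h\text{ queries }F\text{ and accepts}].$$

The right side does not depend on the samples. Averaging over the samples and summing over $F$ gives

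$$\Pr[\text{accept on }h]\ge(1-o(1))\Pr[\text{accept on }\bar h].$$

The same holds for rejection. Both types are thus within $o(1)$ of the common reference. ∎

*Proof of Theorem 4.5.* Draw independent multisets $\mathcal A_1,\mathcal A_2$ of types $(+,-)$ or $(-,+)$. Fix $B_0\subseteq B$ with $|B_0|=m-1$. When (6) holds for both multisets, build the following validation set:

- For $x\in\{1,2\}$ and each member $A$ of $\mathcal A_x$, add one validation point with cover set $A\cup\{x\}$.
- For each $j\in B_0$, add $2M_0$ validation points with cover set $\{j\}$.
- Add uncovered validation points until the total is $M$.

The first two steps use at most $2nM_0\le M$ points, so this is possible.

Measure values in units of $M_0/M$. By (6), the noise adds at most $2/n$ to any value. By Hoeffding's inequality, with probability $1-o(1)$ the samples' contribution to every value is within $1/n$ of its mean. For a point of $B$, that mean is at most $2/(n-2)$ by symmetry. By (1) and Lemma A.2(ii), the values are as follows.

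| Points | Value |
|---|---|
| Each point of $B_0$ | at least $2$ |
| The point $x^+\in\{1,2\}$ of type $+$ | between $1/D-1/n$ and $1+2/n$ |
| Every other point | at most $\rho/(2D)+O(1/n)$ |

Since $D\le n^{1/10}$, the only $\rho$-accurate set is $B_0\cup\{x^+\}$. A correct algorithm thus outputs $B_0\cup\{1\}$ with probability at least $2/3-o(1)$ under $(+,-)$, and at most $1/3+o(1)$ under $(-,+)$.

Suppose it makes at most $Q-1$ queries. Extend it arbitrarily to impossible answers, keeping its limits on the number and size of queries. If $h_1,h_2$ are the oracles of the two multisets, then

$$M\,U(S)=2M_0|S\cap B_0|+\sum_{x\in\{1,2\}}\big(h_x(\emptyset)-\mathbf 1[x\notin S]\,h_x(S\cap B)\big).$$

So the algorithm can be simulated with $Q$ queries to each $h_x$. Change the two types one at a time, applying Lemma A.5 to each change. The probability of outputting $B_0\cup\{1\}$ changes by $o(1)$, a contradiction. Hence $Q^*\ge Q\ge G^c/n^2$. ∎
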